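# Three-Layer Transformers Attain the Optimal In-Context Risk for Latent Mixture Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Mixture of Transition Distributions over $q$ symbols, hidden weights decide how much each of the last $m$ tokens influences the next. D'Angelo and Flammarion (2026) showed that a three-layer, single-head, attention-only transformer can estimate these weights in-context with one step of Mirror Descent. We prove that the risk of that estimator stays bounded away from zero as the context length $T$ grows, whatever its step size. We then construct a transformer with the same depth, one head and width $O(q+m)$ whose Kullback–Leibler risk is $\frac{m-1}{2T}+\tilde O(T^{-3/2})$, uniformly over the mixture weights. This matches the Bayes and minimax risks, including the constant. Outside a vanishing boundary layer, its prediction is within $\tilde O(1/T)$ of the exact Bayes predictor with high probability. We also give a construction for multi-step Mirror Descent, which that work left open.

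## 1 Introduction

Language models adapt to a prompt while their weights stay frozen (Brown et al., 2020). One way to explain this in-context learning is to exhibit weights under which a transformer runs a familiar algorithm. Examples are gradient descent for regression (von Oswald et al., 2023) and counting for Markov chains (Edelman et al., 2024).

D'Angelo and Flammarion (2026), henceforth DF, extended this approach to latent structure through the Mixture of Transition Distributions (MTD) model of Raftery (1985). Their main result, Proposition 3, is a three-layer transformer that takes one step of Mirror Descent (MD) on the mixture weights. Their Theorem 1 matches this step, to first order at zero gradient, with the posterior mean under a *linearized* likelihood. In their experiments a gap to the Bayes predictor opens on long contexts, and deeper models narrow it. This suggests that accuracy must be bought with depth, and raises a question:

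> *Is the gap to the Bayes predictor a limitation of three-layer transformers, or only of Mirror Descent?*

We show that on long contexts three layers close the gap. Our contributions are as follows.

1. We construct a three-layer, single-head transformer that attains the Bayes and minimax risks up to a factor $1+\tilde O(T^{-1/2})$. The comparison is with the true posterior, without linearization (Theorem 1).
2. We show that this architecture reproduces *every* analytic function of the local token frequencies, with error $\tilde O(1/T)$ on typical sequences (Proposition 1).
3. We prove that one-step MD has risk $\Omega(1)$ under any tuning. With bounded step sizes, MD needs $\Omega(\log T)$ steps to reach risk $O(1/T)$ (Theorem 2).
4. We implement $K$ steps of MD, in three layers on typical sequences and in $2K+1$ layers on all sequences (Section 6).

Earlier work, and the sources of the ideas we use, are discussed in Appendix A.

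**Why is depth an obstacle?** The best weighting of the observations depends on the unknown mixture. An efficient estimator therefore seems to need a rough estimate followed by a second pass over the data. Our construction makes that second pass *before* the rough estimate is known. A polylogarithmic number of late positions each compute one statistic of the context. The last layer combines these statistics with coefficients that depend on the rough estimate.

## 2 Disentangled Transformers

We use the architecture of DF. The input is $y_{1:T}\in\{0,\dots,q-1\}^T$, and $h_i^{(0)}$ is the one-hot vector of $y_i$. A head has a matrix $W$ and two relative positional tables, $r_k$ and $r'_k\in\mathbb R^{d_R}$, for $0\le k<T$. It computes

$$
e_{ij}=h_i^\top Wh_j+h_i^\top r_{i-j},\qquad 
\mathcal A_{ij}=\frac{\exp e_{ij}}{\sum_{j'\le i}\exp e_{ij'}},\qquad 
\hat h_i=\sum_{j\le i}\mathcal A_{ij}\,\mathrm{Concat}(h_j,r'_{i-j}).
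$$

Each layer appends its head outputs to the hidden state. There are no MLPs or normalization layers. The output is $\mathcal T(y)=W_Oh_T^{(L)}\in\mathbb R^q$. Three single-head layers give width $8q+7d_R$.

We call a linear functional of the hidden state a *feature*. The constant $1$ is a feature, since the one-hot block sums to one. A score can thus be any sum of products of a query feature and a key feature, plus a query feature chosen separately for each distance.

## 3 In-Context Prediction for Mixtures of Transition Distributions

**Model:** Fix $m,q\ge2$ and a $q\times q$ stochastic matrix $\pi$. Let $\Delta$ be the probability simplex in $\mathbb R^m$. The first $m$ tokens have any law that does not depend on $\lambda\in\Delta$. For $t\ge m$, the law of $y_{t+1}$ given the past is

$$
p_\lambda(y_{1:t})=\sum_{g=1}^m\lambda_g\,\pi(y_{t+1-g},\cdot).
$$

We assume that $\rho:=\min_{a,b}\pi(a,b)>0$ and that the rows of $\pi$ are not all equal. The construction of DF also uses positivity, through $\log\pi$. If all rows were equal, $\lambda$ would have no effect. Some column of $\pi$ is nonconstant, so after relabelling the symbols,

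$$
\kappa:=\pi(1,0)/\pi(0,0)-1\ne0 .
$$

Unless stated otherwise, $c$, $C$, $T_0$ and the constants in $O(\cdot)$ depend only on $(m,q,\pi)$, and $T\ge T_0$. Norms are Euclidean by default, and $\tilde O$ hides powers of $\log T$.

**Risks and the Bayes Predictor:** For a predictor $f=f(y_{1:T})$ of $y_{T+1}$, let
$$
R_T(f,\lambda)=\mathbb E_\lambda\,\mathrm{KL}(p_\lambda\|f).
$$
As in DF, the prior is $\lambda\sim\mathrm{Dirichlet}(\mathbf 1)$. Write $R_T(f)$ for the prior average of $R_T(f,\lambda)$, and $S_T(f)=\mathbb E\|p_\lambda-f\|^2$. Up to a term independent of $f$, $S_T$ is the training loss of DF.

The Bayes predictor is $f^{\rm B}=p_{\hat\lambda^{\rm B}}$, where $\hat\lambda^{\rm B}=\mathbb E[\lambda\mid y_{1:T}]$. Since $f^{\rm B}=\mathbb E[p_\lambda\mid y_{1:T}]$,

$$
R_T(f)-R_T(f^{\rm B})=\mathbb E\,\mathrm{KL}(f^{\rm B}\|f),\qquad 
S_T(f)-S_T(f^{\rm B})=\mathbb E\|f^{\rm B}-f\|^2. \tag{1}
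$$

**Mirror Descent:** The normalized log-likelihood gradient has coordinates

$$
G_g(\lambda)=\frac1{T-m}\sum_{t=m+1}^T\frac{\pi(y_{t-g},y_t)}{\sum_h\lambda_h\pi(y_{t-h},y_t)}\in(0,1/\rho].
$$

Given step sizes $\beta_k\ge0$, MD starts from $\theta^{(0)}=0$ and iterates

$$
\lambda^{(k)}=\mathrm{softmax}(\theta^{(k)}),\qquad \theta^{(k+1)}=\theta^{(k)}+\beta_{k+1}G(\lambda^{(k)}). \tag{2}
$$

Put $f^{{\rm MD},K}=p_{\lambda^{(K)}}$. The construction of DF is the case $K=1$.

**Windows:** Let $Q=q^{2m}$. We identify a window $w=(w_0,\dots,w_{2m-1})$ with the integer $\sum_kq^kw_k\in\{0,\dots,Q-1\}$. For $t\ge2m$, the window at time $t$ is
$$
\xi_t=\sum_{k=0}^{2m-1}q^ky_{t-k}.
$$
It determines $p_\lambda(y_{1:t})$, which we also write as $p_\lambda(\xi_t)$. The conditional probability of the newest token of $w$ is $L_w(\lambda)=\sum_g\lambda_g\pi(w_g,w_0)$.

Let $\hat P$ be the empirical law of $\xi_{2m},\dots,\xi_T$. Let $P_\lambda$ be the stationary law of the chain $(\xi_t)$, and put $\mathcal M=\{P_\lambda:\lambda\in\Delta\}$.

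Neighbourhoods and derivatives are always taken within the hyperplanes $\sum_g\lambda_g=1$ and $\sum_wP_w=1$. On a neighbourhood of $\Delta$, every $L_w$ is positive. There $P_\lambda$ is well defined and strictly positive. It is also real-analytic in $\lambda$, as the unique solution of the stationarity equations.

**Lemma 1 (A Pilot Statistic).** *Let $x_0=\pi(0,1)/\pi(0,0)$. For $\lambda$ in this neighbourhood and $1\le g<m$,*

$$
x_g(\lambda):=\frac{P_\lambda(q^g)}{P_\lambda(0)}=x_0\prod_{h=1}^g(1+\kappa\lambda_h).
$$

*Hence $\lambda\mapsto x(\lambda)\in(0,\infty)^{m-1}$ has the analytic inverse $\Lambda$ given by*
$$
\Lambda_g(x)=\frac{x_g/x_{g-1}-1}{\kappa}\quad(g<m),\qquad \Lambda_m=1-\sum_{g<m}\Lambda_g .
$$

*Proof.* In both windows the oldest $m$ tokens are zero, so we compare the transition probabilities of the other $m$ tokens. The single $1$ in window $q^g$ contributes the ratio $x_0$. The $h$-th token after it sees that $1$ at lag $h$ and contributes $1+\kappa\lambda_h$. All other factors cancel. ∎

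## 4 Transformers Attain the Bayes Risk in Three Layers

**Theorem 1 (Optimal In-Context Prediction).** *For every $T\ge T_0$ there is a three-layer disentangled transformer $\mathcal T$, with one head per layer, $d_R=\max\{m,q-1\}$ and weights bounded by $T^C$, such that $f=\mathrm{softmax}(\mathcal T)$ has the following properties.*

**(a)** *Uniformly over $\lambda\in\Delta$,*
$$
R_T(f,\lambda)=\frac{m-1}{2T}+O\Big(\frac{\log^{m+1}T}{T^{3/2}}\Big).
$$

**(b)** $0\le R_T(f)-R_T(f^{\rm B})\le C(\log T/T)^{3/2}$.

**(c)** *If $\min_g\lambda_g\ge C\sqrt{\log T/T}$, then with probability at least $1-T^{-2}$ under $\lambda$,*
$$
\|f-f^{\rm B}\|\le C\log^mT/T .
$$

*In particular, the Bayes risk and the minimax risk $\inf_{f'}\sup_\lambda R_T(f',\lambda)$ both equal $\frac{m-1}{2T}+\tilde O(T^{-3/2})$. A transformer of the same size with linear readout $f=\mathcal T$ satisfies (c), and satisfies (b) with $S_T$ in place of $R_T$.*

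The width is less than twice that of DF. When $q\le m+1$ we have $d_R=m$, so the network lies in exactly the class they train. This includes their main setting, $m=4$ and $q=5$.

The theorem rests on a general construction. In the rest of this section, constants may also depend on $\Phi$.

**Proposition 1 (Transformer Implementation of Analytic Estimators).** *For each window $w$, let $\Phi_w$ be a real-analytic map from a neighbourhood of $\mathcal M$ into one fixed affine hyperplane of $\mathbb R^q$. For $T\ge T_0$ there is a three-layer, single-head transformer with $d_R=\max\{m,q-1\}$ such that*

$$
\|\mathcal T(y)-\Phi_{\xi_T}(\hat P)\|\le C\Big(\mathrm{dist}(\hat P,\mathcal M)^2+\frac{\log^mT}{T}\Big)
$$

*for every sequence with $\mathrm{dist}(\hat P,\mathcal M)\le c$. Its weights, and its outputs on all sequences, are bounded by $T^C$.*

We identify the target hyperplane affinely with $\mathbb R^{q-1}$. The first step is to rewrite $\Phi$ using quantities that attention can compute. For a law $P$ on windows and $1\le g<m$, define

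$$
z_\tau(P)=\frac{\sum_wP_we^{-\tau w}\,w}{\sum_wP_we^{-\tau w}},\qquad 
\hat x_g(P)=T^{q^g}\,\frac{\sum_wP_wT^{-w}\,\mathbf 1\{w_g=1\}}{\sum_wP_wT^{-w}} .
$$

Let $\mathcal B=\{1,\dots,2Q\}\cup\{\log T\}$, with $T_0$ large enough that $\log T>2Q$.

**Lemma 2 (Exponential-Sum Form).** *There are $D\le C\log T$ and vectors $a_{\tau,\alpha}\in\mathbb R^{q-1}$ of norm at most $T^C$, indexed by $\tau\in\mathcal B$ and $\alpha=(\alpha_0,\dots,\alpha_{m-1})\in\{0,\dots,D\}^m$, such that*

$$
F(w,P):=\sum_{\tau,\alpha}a_{\tau,\alpha}\exp\Big(z_\tau(P)-\alpha_0w-\sum_{g=1}^{m-1}\alpha_g\hat x_g(P)\Big) \tag{3}
$$

*satisfies $\|F(w,P)-\Phi_w(P)\|\le C(\mathrm{dist}(P,\mathcal M)^2+1/T)$ whenever $\mathrm{dist}(P,\mathcal M)\le c$.*

The proof is in Appendix C. Each term of (3) involves only one $z_\tau$, so it can be assigned to a single key. We now prove Proposition 1 by computing (3) layer by layer.

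Let $M=(2Q+1)(D+1)^m=O(\log^mT)$. Call positions $T-M,\dots,T-1$ *workers*, and label them bijectively by the pairs $(\tau,\alpha)$. The *data positions* are $\mathcal D=\{2m,\dots,T-M-1\}$. Let $P^{\mathcal D}$ be the empirical law of their windows. Each position receives a deterministic tag:

$$
\tau_i=\begin{cases}1& i<2m,\\ 0& i\in\mathcal D,\\ \tau& i\text{ is the worker }(\tau,\alpha),\\ \log T& i=T.\end{cases}
$$

Put $\varepsilon=T^{-A}$ and $\eta=\varepsilon^{1/2}T^2$. The constant $A\ge5$ is fixed in Layer 3. All unspecified weights are zero.

**Layer 1, Windows and Tags:** Let $\nu_k=q^k$ for $k<2m$ and $\nu_k=\varepsilon$ for $k\ge 2m$. Write $N_i=\sum_{k<i}\nu_k$ and $N=N_{2m}$. Use the scores

$$
e_{ii}=0,\qquad e_{ij}=\log\nu_{i-j}+\varepsilon\mathbf 1\{y_j=1\}\quad(j<i).
$$

On the diagonal, the table entry $r_0$ cancels the content term. The softmax normalizer is $Z_i=N_i(1+O(\varepsilon))$. For $i\ge2m$ it equals $N(1+O(\varepsilon T))$.

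For $1\le g<m$ and $0\le k<T$, set

$$
(r'_g)_g=\frac{N}{q^g(e^\varepsilon-1)},\qquad 
(r'_0)_g=-\frac N{e^\varepsilon-1},\qquad 
(r'_k)_m=\frac{N_{k+1}\tau_{k+1}-N_k\tau_k}{\nu_k},
$$

with $N_0\tau_0:=0$. The head output contains three kinds of features.

- Value coordinate $g<m$ is a feature $\tilde\phi_{i,g}$, bounded by $C/\varepsilon$ at every position. For $i\ge2m$,
$$
\tilde\phi_{i,g}=\frac N{Z_i}\cdot\frac{e^{\varepsilon\mathbf 1\{y_{i-g}=1\}}-1}{e^\varepsilon-1}=\mathbf 1\{y_{i-g}=1\}+O(\varepsilon T).
$$
- Value coordinate $m$ telescopes. At every position it equals
$$
\tilde\tau_i=\frac1{Z_i}\sum_{k<i}(N_{k+1}\tau_{k+1}-N_k\tau_k)(1+O(\varepsilon))=\tau_i+O(\varepsilon T\log T).
$$
- The token block gives $\tilde\xi_i=N\sum_j\mathcal A_{ij}y_j$, which always lies in $[0,Q-1]$. For $i\ge2m$, $\tilde\xi_i=\xi_i+O(\varepsilon T)$.

**Layer 2, Tilted Averages:** Use the scores

$$
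e_{ij}=-\tilde\tau_i\tilde\xi_j-\varepsilon^{-1/2}\tilde\tau_j .
$$

Fix $i\ge T-M$, so that all of $\mathcal D$ is visible. For $j\in\mathcal D$ we have $e_{ij}=-\tau_i\xi_j+O(\eta)$, so the normalizer is at least $T^{-Q}/2$.

For $j\notin\mathcal D$ we have $\tilde\tau_j\ge1/2$ and $\tilde\tau_i\tilde\xi_j\ge0$. These keys have total attention weight at most
$$
2T^{Q+1}\exp(-\varepsilon^{-1/2}/2)\le\varepsilon^2 .
$$
They therefore contribute $O(\varepsilon)$ to the averages of $\tilde\xi_j$ and $\tilde\phi_{j,g}$. We obtain the features

$$
\begin{aligned}
\tilde z_i&:=\sum_j\mathcal A_{ij}\tilde\xi_j=z_{\tau_i}(P^{\mathcal D})+O(\eta),\\
\tilde x_g&:=T^{q^g}\sum_j\mathcal A_{Tj}\tilde\phi_{j,g}=\hat x_g(P^{\mathcal D})+O(T^Q\eta).
\end{aligned} \tag{4}
$$

Moreover $\tilde z_j\in[0,Q-1]$ at every position $j$. Despite the causal mask, all workers use the same law $P^{\mathcal D}$. This is needed because the terms of (3) may be large and cancel.

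**Layer 3, Combining the Workers:** Take the content score $1\cdot\tilde z_j$. Add query features by distance so that

$$
e_{Tj}=\begin{cases}
\tilde z_T-\tilde z_T=0& j=T,\\
\tilde z_j+\log\varepsilon-\alpha_0\tilde\xi_T-\sum_{g=1}^{m-1}\alpha_g\tilde x_g& j\text{ is the worker }(\tau,\alpha),\\
\tilde z_j-1/\varepsilon&\text{otherwise.}
\end{cases}
$$

For the worker $j$ labelled $(\tau,\alpha)$, put $a_{\tau,\alpha}/\varepsilon$ in the first $q-1$ coordinates of $r'_{T-j}$.

Take $A$ large enough that $DT^Q\eta\le1$. By (4), that worker has unnormalized weight

$$
\varepsilon\exp\Big(z_\tau(P^{\mathcal D})-\alpha_0\xi_T-\sum_{g=1}^{m-1}\alpha_g\hat x_g(P^{\mathcal D})\Big)\big(1+O(DT^Q\eta)\big).
$$

The exponential is at most $e^Q$, because $z_\tau\le Q$ and $\hat x_g\ge0$. The normalizer is therefore $1+O(\varepsilon T)$, and the value block equals

$$
F(\xi_T,P^{\mathcal D})+O\big(MT^C(DT^Q\eta+\varepsilon T)\big).
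$$

The exponent $C$ comes from Lemma 2 and does not depend on $A$. We fix $A$ so that the error is $O(1/T)$. This holds on every sequence.

**Output Layer:** Let $W_O$ apply the affine identification of $\mathbb R^{q-1}$ with the target hyperplane, using the constant feature for the offset. All weights are polynomially bounded in $T$. So is the output, since $\|F\|\le MT^Ce^Q$. Finally, $\|P^{\mathcal D}-\hat P\|=O(M/T)$ and $\Phi_w$ is Lipschitz near $\mathcal M$. Lemma 2 now gives Proposition 1. ∎

## 5 Why the Construction Is Optimal

**One Scoring Step from the Pilot:** It remains to choose $\Phi$. On $V=\{u\in\mathbb R^m:\sum_gu_g=0\}$, define the score and the Fisher information by

$$
s_w(\lambda)=\nabla\log L_w(\lambda),\qquad I(\lambda)=\sum_wP_\lambda(w)\,s_w(\lambda)s_w(\lambda)^\top .
$$

For $u\in V$ and $1\le g\le m$, we have $\langle u,s_{q^g}(\lambda)\rangle=\kappa u_g/(1+\kappa\lambda_g)$. Hence $I(\lambda)$ is positive definite on $V$, uniformly on a compact neighbourhood of $\Delta$. Set

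$$
\delta(P,\lambda)=I(\lambda)^{-1}\sum_wP_ws_w(\lambda),\qquad 
\Psi(P)=\tilde\lambda+\delta(P,\tilde\lambda),\quad\text{where }\tilde\lambda=\Lambda\big((P_{q^g}/P_0)_{1\le g<m}\big).
$$

This is the one-step estimator of Le Cam (1956), started at the pilot of Lemma 1. It is analytic near $\mathcal M$, and $\Psi(P_\lambda)=\lambda$.

**Proposition 2 (Agreement with the True Posterior Mean).** *Let $\omega=\sqrt{\log T/T}$ and fix $a>0$, on which the constants may depend. Suppose $\lambda\in\Delta$ and $\|\hat P-P_\lambda\|\le a\omega$, and put $\delta=\delta(\hat P,\lambda)$. Then*

$$
\delta=O(\omega),\qquad \Psi(\hat P)=\lambda+\delta+O(\omega^2),\qquad \hat\lambda^{\rm B}=\lambda+O(\omega).
$$

*If also $\min_g\lambda_g\ge C\omega$, then $\hat\lambda^{\rm B}=\lambda+\delta+O(\log^2T/T)$.*

Theorem 1 follows by applying Proposition 1 to $p_{\Psi(P)}(w)$ or to its centred logarithm. Appendix D proves Proposition 2 and carries out this deduction.

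**The Cost of Starting at the Centre:** A step of MD from the uniform mixture cannot achieve the same accuracy.

**Theorem 2 (Lower Bounds for Mirror Descent).** *For $T\ge T_0$, the following hold, and they also hold with $R_T$ in place of $S_T$.*

**(a)** $\inf_{\beta_1\ge0}S_T(f^{{\rm MD},1})\ge c$.

**(b)** *For every $K$ and all $\beta_1,\dots,\beta_K\ge0$, $\;S_T(f^{{\rm MD},K})\ge c\exp\big(-\frac3\rho\sum_k\beta_k\big)$.*

The proof is in Appendix E. By (a), Theorem 1 lowers the risk of the three-layer construction from order one to the optimal $\frac{m-1}{2T}$. By (b), MD with bounded step sizes needs $\Omega(\log T)$ steps even to match that rate.

## 6 Multi-Step Mirror Descent

**Three Layers, Typical Sequences:** Fix $K$ and the step sizes, and let the constants depend on them. Uniformly on $\Delta$,
$$
G_g(\lambda)=\sum_w\hat P_w\,\pi(w_g,w_0)/L_w(\lambda)+O(1/T).
$$
Running (2) with this sum gives a prediction that is analytic in $\hat P$. Each step is Lipschitz, so this prediction is within $O(1/T)$ of $f^{{\rm MD},K}$. Proposition 1 and the concentration bound of Appendix B give the following.

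**Corollary 1.** *A three-layer, single-head transformer with $d_R=\max\{m,q-1\}$ satisfies $\|\mathcal T-f^{{\rm MD},K}\|\le C\log^mT/T$ with probability at least $1-T^{-2}$, under every $\lambda\in\Delta$.*

**Two Layers per Step, All Sequences:** With several heads, neither a long context nor a typical sequence is needed.

**Proposition 3 (Unrolled MD).** *Let $T>m$, $K\ge1$, $\beta_k\in[0,\bar\beta]$ and $\varepsilon\in(0,1)$. There is a $(2K+1)$-layer disentangled transformer with $d_R=m$ such that $\|\mathcal T(y)-f^{{\rm MD},K}(y)\|_1\le\varepsilon$ for every $y$. Odd layers have one head. Even layers have at most $C(K+\log(1/\varepsilon))$ heads, where $C$ depends only on $\rho$ and $\bar\beta$.*

The proof is in Appendix E. For $K=2$ this gives five layers, the depth at which the single-head models of DF showed two-step performance.

## 7 Conclusions

On long contexts, the architecture that implements one step of Mirror Descent can also attain the Bayes and minimax risks of the MTD task, with the exact constant. The error floor of the earlier construction is due to its algorithm.

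Theorem 1 concerns representation for fixed $(m,q,\pi)$. Our threshold $T_0$ is at least exponential in $m$, and we make no claim that training finds these weights. The theorem is thus compatible with the experiments of DF at moderate lengths. It remains open whether a context polynomial in $m$ suffices at depth three, and whether two layers can attain the optimal constant.

## A Related Works

**Latent lags and mixtures.** The closest work is DF, from which we take the task and the architecture. The odd layers in Proposition 3 are their first and third layers. D'Angelo et al. (2025) select one lag from a finite set, which corresponds to the vertices of $\Delta$. Pathak et al. (2024) implement the posterior mean for a finite mixture of regressions. Here the parameter is continuous, and the issue is the constant in the $1/T$ risk.

**Markov chains and Bayesian prediction.** Rajaraman et al. (2024) and Ekbote et al. (2025) implement higher-order counting estimators at constant depth. We borrow their encoding of a window by geometric attention weights. D'Angelo, Yüksel, Narashiman and Flammarion (2026) obtain add-constant smoothing in two layers, which is Bayes-optimal for independent Dirichlet rows. Those estimators do not exploit the $m-1$ parameters that all MTD contexts share. Feder and Urbanke (2026) compare trained transformers with Bayes experimentally on other sources with shared structure.

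**In-context optimization and efficiency.** Bai et al. (2023) and Giannou et al. (2024) unroll gradient and Newton iterations across layers. Yan et al. (2026) study semiparametric efficiency for pretrained transformers.

**Other tools.** The one-step correction and the Gaussian expansion of a posterior are classical (van der Vaart, 1998, Chapters 5 and 10). We prove the uniform versions we need. Recovering absolute position through the causal mask appears in Kazemnejad et al. (2023). Using the keys of one head as terms of an exponential sum appears in Petrov et al. (2024).

## B Concentration of the Window Frequencies

**Lemma 3.** *Uniformly in $\lambda\in\Delta$ and $t\ge2m$, the law of $\xi_{t+k}$ given $y_{1:t}$ is within $Ce^{-ck}$ of $P_\lambda$. For every $B>0$ there is $a$ such that, for all $\lambda\in\Delta$,*

$$
\mathbb P_\lambda\big(\|\hat P-P_\lambda\|>a\sqrt{\log T/T}\big)\le T^{-B}.
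$$

*Proof.* Let $\Pi$ be the transition matrix of $(\xi_t)$. Every entry of $\Pi^{2m}$ is at least $\rho^{2m}$, so Doeblin's coupling gives the first claim.

Let $\phi$ be the indicator of a window. Then $\psi=\sum_{k\ge0}(\Pi^k\phi-P_\lambda\phi)$ is uniformly bounded and solves $\psi-\Pi\psi=\phi-P_\lambda\phi$. Hence $\sum_t(\phi(\xi_t)-P_\lambda\phi)$ is within $O(1)$ of a martingale with bounded increments $\psi(\xi_{t+1})-\Pi\psi(\xi_t)$. Apply Azuma's inequality and a union bound over the $Q$ windows. ∎

## C Derivation of the Exponential-Sum Form

We use one result from approximation theory.

**Bernstein–Walsh–Siciak theorem** (Siciak, 1981; see also Pierzchała, 2012). *Let $\mathcal K\subset\mathbb C^d$ be compact and polynomially convex, and let $\phi$ be holomorphic near $\mathcal K$. There are $C<\infty$ and $\vartheta<1$ such that, for every $D$, some polynomial of degree at most $D$ is within $C\vartheta^D$ of $\phi$ on $\mathcal K$.*

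Compact subsets of $\mathbb R^d$ are polynomially convex, and a function real-analytic near such a set extends holomorphically near it. The theorem therefore applies to these functions. Taking real parts of the coefficients gives real polynomials. We now prove Lemma 2.

**Step 1: Tilted Means Are Local Coordinates.** Let $\zeta(P)=(e^{z_\tau(P)})_{\tau=1}^{2Q}$. We claim that its differential $J(P)$ is injective on zero-sum vectors at every positive $P$.

Write $m_u(\tau)=\sum_wu_we^{-\tau w}$, so that $z_\tau(P)=-m_P'(\tau)/m_P(\tau)$. The derivative of $z_\tau$ in direction $u$ is

$$
-\frac{m_u'm_P-m_um_P'}{m_P^2}(\tau).
$$

The numerator is a polynomial in $e^{-\tau}$ of degree at most $2Q-2$. If $J(P)u=0$, it has $2Q$ distinct roots and vanishes identically. Then $m_u/m_P$ is constant. Its value at $\tau=0$ is $\sum_wu_w=0$, so $u=0$. Consequently the left inverse $J^+=(J^\top J)^{-1}J^\top$ is analytic in $P$.

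**Step 2: Linearization along the Model.** For $\lambda$ near $\Delta$, let $\Gamma_{w,1}(\lambda),\dots,\Gamma_{w,2Q}(\lambda)$ be the columns of $d\Phi_w(P_\lambda)J^+(P_\lambda)$. Put

$$
\Gamma_{w,*}(\lambda)=\Phi_w(P_\lambda)-\sum_{\tau=1}^{2Q}\Gamma_{w,\tau}(\lambda)e^{z_\tau(P_\lambda)}.
$$

These functions do not depend on $T$. They are analytic near a sufficiently small compact neighbourhood $U$ of $\Delta$.

As functions of $P$, the maps $\Phi_w(P)$ and $\Gamma_{w,*}(\lambda)+\sum_\tau\Gamma_{w,\tau}(\lambda)e^{z_\tau(P)}$ have the same value and differential at $P_\lambda$. By Taylor's theorem, uniformly over $\lambda\in U$ and $P$ near $P_\lambda$,

$$
\Phi_w(P)=\Gamma_{w,*}(\lambda)+\sum_{\tau=1}^{2Q}\Gamma_{w,\tau}(\lambda)e^{z_\tau(P)}+O(\|P-P_\lambda\|^2). \tag{5}
$$

**Step 3: Inserting the Pilot.** Let $d=\mathrm{dist}(P,\mathcal M)\le c$, attained at $P_\lambda$. For small $c$, the entry $P_0$ is bounded below. The least integer $w$ with $w_g=1$ is $q^g$. Hence

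$$
\hat x_g(P)=P_{q^g}/P_0+O(1/T)=x_g(\lambda)+O(d+1/T),\qquad e^{z_{\log T}(P)}=1+O(1/T).
$$

By Lemma 1, $\lambda':=\Lambda(\hat x(P))$ lies in $U$, and $\|P-P_{\lambda'}\|=O(d+1/T)$. Set $\Gamma_{w,\log T}:=\Gamma_{w,*}$. Applying (5) at $\lambda'$ gives

$$
\Phi_w(P)=\sum_{\tau\in\mathcal B}\Gamma_{w,\tau}\big(\Lambda(\hat x(P))\big)e^{z_\tau(P)}+O(d^2+1/T). \tag{6}
$$

**Step 4: Polynomial Approximation.** With exponentials and logarithms taken coordinatewise, let $\mathcal K=\{e^{-x(\lambda)}:\lambda\in U\}\subset\mathbb R^{m-1}$. This compact set has nonempty interior and contains $e^{-\hat x(P)}=e^{-x(\lambda')}$.

The finitely many maps $v\mapsto\Gamma_{w,\tau}(\Lambda(-\log v))$ are analytic near $\mathcal K$. Each is therefore within $1/T$, on $\mathcal K$, of a polynomial of degree at most $D=\lceil C\log T\rceil\ge Q$.

These polynomials are uniformly bounded on a fixed cube inside $\mathcal K$, so their coefficients in the Chebyshev basis of that cube are $O(1)$. Each basis polynomial involved has monomial coefficients $e^{O(D)}$. Thus all monomial coefficients are $T^{O(1)}$.

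For each $\tau$, combine the polynomials for the $Q$ values of $w$ by Lagrange interpolation in the variable $e^{-w}$. The nodes are fixed, so the coefficients remain $T^{O(1)}$. Substituting into (6) gives (3). ∎

## D Comparison with the Bayes Predictor

Each $L_w$ is affine in $\lambda$, and the $L_w$ sum to one over $w_0$. Hence

$$
\nabla s_w=-s_ws_w^\top,\qquad \sum_{w_0}L_ws_w=0,\qquad \sum_wP_\lambda(w)s_w(\lambda)=0. \tag{7}
$$

We abbreviate $I=I(\lambda)$ and $n=T-2m+1$.

### D.1 Proof of Proposition 2

**Step 1: The Scoring Step.** By (7), $\delta=O(\omega)$. By Lemma 1, $\tilde\lambda=\lambda+O(\omega)$. Also $\sum_w\hat P_ws_w(\lambda)s_w(\lambda)^\top=I+O(\omega)$. Taylor's theorem gives

$$
\sum_w\hat P_ws_w(\tilde\lambda)=I\delta-I(\tilde\lambda-\lambda)+O(\omega^2).
$$

Multiply by $I(\tilde\lambda)^{-1}=I^{-1}+O(\omega)$ and add $\tilde\lambda$. This yields $\Psi(\hat P)=\lambda+\delta+O(\omega^2)$.

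**Step 2: Localization of the Posterior.** The log-likelihood $\ell$ equals $n\sum_w\hat P_w\log L_w$ plus $m-1$ initial terms with bounded derivatives. Its first three derivatives are $O(T)$ on $\Delta$, and

$$
\nabla\ell(\lambda)=nI\delta+O(1),\qquad \nabla^2\ell(\lambda)=-nI+O(T\omega). \tag{8}
$$

All entries of $\hat P$ are bounded below, so $-\nabla^2\ell(\lambda')\succeq cnI(\lambda')$ for every $\lambda'\in\Delta$. Hence, whenever $\lambda+u\in\Delta$,

$$
\ell(\lambda+u)-\ell(\lambda)\le CT\omega\|u\|-cT\|u\|^2 .
$$

For a large constant $b$ and $\|u\|\ge b\omega$, this is at most $-\frac c2b^2\log T$.

The set $\lambda+(\Delta-\lambda)/T\subset\Delta$ has prior mass $T^{-(m-1)}$, and $\ell\ge\ell(\lambda)-C$ on it. So the posterior mass of $\{\|u\|\ge b\omega\}$ is at most $CT^{m-1-cb^2/2}$, which is below $1/T$ for large $b$. This proves $\hat\lambda^{\rm B}=\lambda+O(\omega)$.

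**Step 3: Gaussian Expansion.** If $\min_g\lambda_g\ge b\omega$, then $\lambda+u\in\Delta$ for all $u\in V$ with $\|u\|\le b\omega$. On this ball, (8) gives

$$
\ell(\lambda+u)-\ell(\lambda)=n\,u^\top I\delta-\tfrac n2u^\top Iu+O(T\omega^3).
$$

Condition both the posterior law of $u$ and the Gaussian $\mathcal N(\delta,(nI)^{-1})$ on the ball. Their densities have ratio $1+O(T\omega^3)$, so their means differ by $O(T\omega^4)=O(\log^2T/T)$.

By Step 2, removing the conditioning moves the posterior mean by $O(1/T)$. For $b$ large we have $\|\delta\|\le b\omega/2$, and the Gaussian tail bound gives the same conclusion for the Gaussian mean. ∎

### D.2 Proof of Theorem 1

For the softmax readout, let $\Phi_w(P)$ be $\log p_{\Psi(P)}(w)$ with its mean coordinate subtracted. For the linear readout, let $\Phi_w(P)=p_{\Psi(P)}(w)$. Both are analytic near $\mathcal M$ and take values in a fixed hyperplane. Let $\mathcal T$ be given by Proposition 1.

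Its output is polynomially bounded, so every loss below is at most $T^{C_0}$ on every sequence, for some constant $C_0$. Apply Lemma 3 with $B=C_0+2$, and let $\mathcal E=\{\|\hat P-P_\lambda\|\le a\omega\}$. The complement of $\mathcal E$ contributes $O(T^{-2})$ to each expectation. On $\mathcal E$, Propositions 1 and 2 give

$$
f=p_{\lambda+\delta}(\xi_T)+O(\log^mT/T). \tag{9}
$$

**Part (c).** Combine (9) with the last claim of Proposition 2, using $m\ge2$.

**Part (b).** On $\mathcal E$ the entries of $f$ are at least $\rho/2$. For the softmax readout this gives $\mathrm{KL}(f^{\rm B}\|f)\le C\|f^{\rm B}-f\|^2$.

By (9) and Proposition 2, $\|f^{\rm B}-f\|=O(\omega)$ on $\mathcal E$ for every $\lambda$. The parameters excluded in (c) have prior mass $O(\omega)$. By (1), the excess risk of either readout in its respective loss is

$$
O\big(\omega\cdot\omega^2+\log^{2m}T/T^2\big)=O(\omega^3).
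$$

**Part (a).** Let $I_w=\mathbb E_\lambda[s_{\xi_{t+1}}s_{\xi_{t+1}}^\top\mid\xi_t=w]$, with scores evaluated at $\lambda$. By stationarity, $\sum_wP_\lambda(w)I_w=I$.

Write $p=p_\lambda(\xi_T)$. If $w'$ is the window obtained by appending token $j$ to the sequence, then $p_{\lambda+\delta}(\xi_T)_j-p_j=p_j\langle\delta,s_{w'}\rangle$. On $\mathcal E$, equation (9) therefore yields

$$
\mathrm{KL}(p\|f)=\frac12\sum_j\frac{(f_j-p_j)^2}{p_j}+O(\omega^3)=\frac12\delta^\top I_{\xi_T}\delta+O\Big(\frac{\omega\log^mT}T\Big). \tag{10}
$$

It remains to decouple $\delta$ from $\xi_T$. We have $\delta=(nI)^{-1}\sum_{t=2m}^Ts_{\xi_t}$, and by (7) the summands are bounded martingale differences. Let $\delta'$ be the same expression with the sum stopped at $T-k$, where $k=\lceil C\log T\rceil$. Then $\delta-\delta'=O(k/T)$. Orthogonality of the increments and Lemma 3 give

$$
\mathbb E_\lambda[\delta'\delta'^\top]=I^{-1}/T+O(k/T^2),\qquad 
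\mathbb E_\lambda[I_{\xi_T}\mid y_{1:T-k}]=I+O(1/T).
$$

In particular $\mathbb E_\lambda\|\delta'\|=O(T^{-1/2})$. Since $\delta'$ depends only on $y_{1:T-k}$ and $\dim V=m-1$,

$$
\mathbb E_\lambda[\delta^\top I_{\xi_T}\delta]=\mathbb E_\lambda[\delta'^\top I\delta']+O(kT^{-3/2})=\frac{m-1}T+O(kT^{-3/2}).
$$

Together with (10), this proves (a).

Finally, the minimax risk lies between $R_T(f^{\rm B})$ and $\sup_\lambda R_T(f,\lambda)$. By (a) and (b), both equal $\frac{m-1}{2T}+\tilde O(T^{-3/2})$. ∎

## E Proofs for Mirror Descent

### E.1 Proof of Theorem 2

By Pinsker's inequality $R_T\ge S_T/2$, so it suffices to bound $S_T$. Let $\mathcal C_g$ be the event that $y_{T+1-g}=1$ and the rest of the last $m$ tokens are zero. It has probability at least $\rho^m$ under every $\lambda$. On $\mathcal C_g$, comparing the probabilities of token $0$ gives

$$
\|p_{\lambda'}-p_\lambda\|\ge\pi(0,0)\,|\kappa|\,|\lambda'_g-\lambda_g|\qquad\text{for all }\lambda'\in\Delta. \tag{11}
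$$

**Part (b).** Since $0<G_g\le1/\rho$, every sequence satisfies
$$
\lambda_1^{(K)}\ge\mu:=m^{-1}\exp\Big(-\sum_k\beta_k/\rho\Big).
$$
The event $\lambda_1\le\mu/2$ has prior probability $1-(1-\mu/2)^{m-1}\ge\mu/2$. Intersecting it with $\mathcal C_1$ and using (11) gives $S_T\ge c\mu^3$.

**Part (a).** By (b), it suffices to treat $\beta_1$ above a constant. Let $\lambda^{(0)}$ be the uniform vector and put
$$
\bar G_g(\lambda)=\sum_wP_\lambda(w)\,\pi(w_g,w_0)/L_w(\lambda^{(0)}).
$$
Then

$$
\langle\lambda-\lambda^{(0)},\bar G(\lambda)\rangle=\sum_wP_\lambda(w)\frac{L_w(\lambda)}{L_w(\lambda^{(0)})}-1 .
$$

This is the stationary average of $\chi^2(p_\lambda\|p_{\lambda^{(0)}})$. By (11), it is at least $c\|\lambda-\lambda^{(0)}\|^2$.

Restrict to the shell $\frac1{4m}\le\|\lambda-\lambda^{(0)}\|\le\frac1{2m}$, which has positive prior mass. There $\min_g\lambda_g\ge\frac1{2m}$. Also $\max_g\bar G_g-\min_g\bar G_g\ge c_1>0$, since this difference dominates the inner product above.

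Let $h$ minimize $\bar G_h(\lambda)$. By Lemma 3, $\|G(\lambda^{(0)})-\bar G(\lambda)\|_\infty\le c_1/4$ with probability at least $1-\rho^m/2$. On that event $\lambda_h^{(1)}\le e^{-\beta_1c_1/2}$, which is at most $\frac1{4m}$ once $\beta_1$ exceeds a constant. The intersection of this event with $\mathcal C_h$ has probability at least $\rho^m/2$, so (11) gives $S_T\ge c$. ∎

### E.2 Proof of Proposition 3

We first allow hard positional masks, and remove them at the end.

**Layer 1.** As in DF, attend to distances $1,\dots,m$ with score $\log\pi(y_j,y_i)$. Let $r'_g$ be the $g$-th unit vector for $1\le g\le m$, and let $r'_0=0$. For $t>m$, the value block is

$$
\gamma_t(g)=\frac{\pi(y_{t-g},y_t)}{\sum_h\pi(y_{t-h},y_t)}.
$$

Position $1$ attends only to itself, so $\gamma_1=0$. For $\lambda\in\Delta$ and $t>m$, put $\sigma_t=m\langle\lambda,\gamma_t\rangle\in[\rho,1/\rho]$. Then

$$
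G(\lambda)=\frac m{T-m}\sum_{t>m}\gamma_t/\sigma_t .
$$

Let $\varepsilon'=\frac\varepsilon2(1+2\bar\beta/\rho)^{-K}$. Apply the approximation theorem of Appendix C to $-1/\log v$ on $[e^{-1/\rho},e^{-\rho}]$. It gives $H=O_\rho(\log(1/\varepsilon'))$ and coefficients $c_0,\dots,c_H$ with

$$
\Big|\sigma\sum_{h=0}^Hc_he^{-h\sigma}-1\Big|\le\varepsilon'\qquad\text{for }\rho\le\sigma\le1/\rho. \tag{12}
$$

**Even Layers.** Suppose the current iterates $\theta$ and $\lambda$ are features at position $T$. Initially they are constants. Head $h$ uses the content score $-hm\langle\lambda,\gamma_t\rangle$. Its positional table masks $2\le t\le m$ and adds $\log\nu$ for $t>m$, where $\nu>0$ is small. Key $1$ has score zero and value $\gamma_1=0$. The averaged $\gamma$ block, divided by $\nu$, is

$$
\frac{\sum_{t>m}\gamma_te^{-h\sigma_t}}{1+\nu\sum_{t>m}e^{-h\sigma_t}}\ \longrightarrow\ \sum_{t>m}\gamma_te^{-h\sigma_t}\qquad(\nu\to0).
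$$

In this limit, (12) shows that a linear combination of the heads is within $\varepsilon'/\rho$ of $G(\lambda)$ in each coordinate. The updated $\theta$ is therefore again a vector of features.

**Odd Layers.** At distance $g-1$, for $1\le g\le m$, use the score $\theta_g$ and the $g$-th unit vector as value. Mask all other distances. The value block is the new $\lambda=\mathrm{softmax}(\theta)$. The token block is the $\lambda$-average of the one-hot vectors of $y_T,\dots,y_{T+1-m}$. After the last layer, $W_O$ multiplies this block by $\pi^\top$, which gives $p_\lambda$.

**Error Propagation.** Changing $\theta$ by $d$ in sup norm changes each $\log\lambda_g$, and hence each $\log G_g$, by at most $2d$. Since $G_g\le1/\rho$, it changes $G_g$ by at most $2d/\rho$. The sup-norm error $d_k$ in $\theta^{(k)}$ thus satisfies

$$
d_k\le(1+2\bar\beta/\rho)\,d_{k-1}+\bar\beta\varepsilon'/\rho,\qquad d_0=0 .
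$$

Hence $d_K\le\frac12(1+2\bar\beta/\rho)^K\varepsilon'=\varepsilon/4$, and the $\ell_1$ error of the prediction is at most $2d_K\le\varepsilon/2$.

There are finitely many input sequences. By continuity, we can fix $\nu>0$ and then replace the masks by finite biases, changing every output by at most $\varepsilon/2$ in $\ell_1$. ∎
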